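\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sech}{sech}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Small Boundary Errors Can Destroy the Optimal Policy in
Physics-Informed Policy Iteration:\\ Lower Bounds and a Sharp Two-Cycle Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
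\maketitle

\begin{abstract}
We construct examples that limit the interior error bounds available for
policy iteration without boundary data. The relevant error scale is
$\eta=\mu_a\nu/B_a^2$, where $\nu$ is the noise variance, $\mu_a$ the concavity
of the reward in the control, and $B_a$ the control gain. For every
$\beta>\pi/(2\sqrt3)$ and every small $\nu$, we give a planar problem and a
sequence of boundary values for which each policy evaluation has zero residual
and is accurate to $\beta\eta$ on the whole domain. Nevertheless, from every
initial policy, including the optimal one, the iteration converges to a
two-cycle whose loss stays of order one as $\nu\to0$. The constant is sharp:
below $\pi/(2\sqrt3)$, every two-cycle of every control-affine problem has error
$O(\eta)$, in any dimension. In three dimensions, independent symmetric boundary
values of size $O(\eta)$ cause the same loss. Errors below $\eta/12$ are at most
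doubled when the iteration starts at the optimal policy. Consequently the
worst-case amplification after $n$ steps from that policy has order
$\min\{n,1/\nu\}$. The training buffer needed to preserve the optimal value for
$n$ steps, uniformly in the noise, is $(1+o(1))\kappa^{-1}\log n$, where
$\kappa$ is the attenuation rate of a single evaluation.
\end{abstract}

\noindent\textbf{Keywords:} policy iteration; Hamilton--Jacobi--Bellman
equation; physics-informed neural networks; lower bounds; policy oscillation;
small noise

\section{Introduction}

Policy iteration solves the Hamilton--Jacobi--Bellman (HJB) equation of a
discounted control problem through a sequence of linear elliptic equations. In
the physics-informed version of \citet{KKKC}, each linear equation is fitted on
a bounded domain with no boundary condition. Those authors prove that the effect
of the unknown boundary values on one evaluation decays exponentially into the
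interior, at a rate that remains positive as the noise vanishes. They deduce an
error bound for $n$ iterations (their Theorem~6.14). It requires a contraction
condition and a buffer between the training and evaluation domains whose width
is proportional to $n$.

Their experiments give mixed evidence about these two requirements. Both appear
very conservative on a linear--quadratic problem. On an inverted pendulum,
however, a nearly optimal policy deteriorates, and the iteration oscillates with
period two. This raises the question of whether accurate evaluations can undo a
good policy, and how accurate they must be to prevent it.

We show that they can, even when the residual is zero, the greedy step is exact,
and the initial policy is optimal. Because the residual vanishes, the
obstruction is unaffected by the choice of residual norm or collocation points.
It is also specific to the iteration: a solution of the nonlinear HJB equation
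is never further from the value function than its boundary values are.

In our example, reward is earned on a thin ridge from which the uncontrolled
state falls away. A boundary error makes one side of the ridge look slightly
better, and the greedy policy steers toward that side. The next error favors the
other side. The resulting apparent loss cancels the reward exactly, so no
evaluation reveals that staying on the ridge is profitable. A fast uncontrolled
drift along the ridge makes this orbit globally attracting. It takes hold at the
downstream end and advances a distance of order $\nu$ at each iteration.

\paragraph{Contributions}
Write $\eta=\mu_a\nu/B_a^2$ and $\beta_*=\pi/(2\sqrt3)\approx0.907$.
\begin{itemize}
\item For each $\beta>\beta_*$, evaluation errors of size $\beta\eta$ can
produce a globally attracting two-cycle with loss of order one
(Theorem~\ref{thm:main}). Independent symmetric boundary values of size
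$O(\eta)$ can produce the same loss (Theorem~\ref{thm:random}).
\item For each $\beta<\beta_*$, all two-cycles have error $O(\eta)$, with a
constant depending only on $\beta$ (Theorem~\ref{thm:cycle}).
\item For runs started at the optimal policy, we determine the worst-case error
amplification up to constants, and the necessary buffer width to leading order
(Corollaries~\ref{cor:amp} and~\ref{cor:buffer}).
\end{itemize}

\section{Related Work}

\paragraph{Inexact policy iteration for controlled diffusions}
\citet{KSS} prove stability under inexact evaluation on a finite horizon, using
a contraction in norms weighted exponentially in time. \citet{YK} prove a
finite-horizon propagation estimate whose prefactor is exponential in the
inverse ellipticity. \citet{KJK} give mesh-dependent accuracy conditions for a
localized discounted scheme, and \citet{PBJ} prove local robustness for the
linear--quadratic regulator. These results, like those of \citet{KKKC}, are
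upper bounds. On the negative side, \citet{HSSW} show that mismatched
quadrature rules can prevent convergence. We know of no earlier example in which
evaluation errors of the size of the noise variance turn the optimal policy of a
diffusion into one with loss of order one, and of no earlier sharp threshold for
cycles.

\paragraph{Approximate dynamic programming}
For Markov decision processes, \citet[Section~6.2]{BT} prove the classical bound
for approximate policy iteration and show by a chain example that it is tight.
That example, in which the damage advances by one state per iteration, is the
closest ancestor of ours. Policy oscillation under function approximation is
also well known \citep{BT,YS}. In those examples the evaluation equation is
violated at interior states. Here it holds exactly, the noise is nondegenerate,
and the reward is strongly concave. The last two properties create a positive
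error threshold, below which the optimal policy is stable.

\paragraph{Borrowed techniques}
Our attraction argument adapts the weighted contraction of \citet{KSS}, with a
space coordinate in the role of time. Proposition~\ref{prop:linear} combines the
approximate-improvement inequality of \citet{BT} with an exponential barrier as
in \citet{KKKC}. Proposition~\ref{prop:margin} is an elliptic form of the
small-data argument of \citet{Tev} for quadratic backward equations. The
functions $\log\cos$ below come from the Cole--Hopf transformation, and the
planar cycle is modeled on the classical real orbits of Newton's method for
$z^2+1$.

\section{The control problem and inexact runs}

We maximize $\mathbb E\int_0^\infty e^{-\lambda t}L(X_t,a_t)\,dt$ subject to
$dX_t=b(X_t,a_t)\,dt+\sigma\,dW_t$ in $\R^d$, where $\lambda>0$.

\begin{assumption}[Standing assumptions]\label{ass}\leavevmode
\begin{enumerate}
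\item[(A1)] The action set $A\subset\R^m$ is nonempty, compact and convex.
\item[(A2)] $b(x,a)=b_0(x)+G(x)a$ is Borel, with $|b|\le B$ and $\|G\|\le B_a$.
\item[(A3)] $L$ is bounded and Borel. In $a$, it is $C^1$, uniformly Lipschitz
and $\mu_a$-strongly concave.
\item[(A4)] $\sigma$ is constant and $\nu I\le\sigma\sigma^\top\le\Lambda I$,
with $\nu>0$.
\end{enumerate}
\end{assumption}

This is a subclass of the problems of \citet{KKKC}. Their Lyapunov condition
holds with $\Psi=1$ and $\Phi=(N+|x|^2)^{1/2}$ for large $N$. Fix $p>d$. For a
Borel policy $\alpha$, put $b_\alpha=b(\cdot,\alpha(\cdot))$,
$L_\alpha=L(\cdot,\alpha(\cdot))$ and
\[
\cA v=\lambda v-\tfrac12\tr(\sigma\sigma^\top D^2v),\qquad
\cA^\alpha v=\cA v-b_\alpha\cdot\nabla v,\qquad
\cT[v,\alpha]=\cA^\alpha v-L_\alpha .
\]
By \emph{comparison} we mean the following fact. If
$u\in W^{2,p}_{\rm loc}(U)\cap C(\overline U)$ is bounded above,
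$\cA^\alpha u\le0$ in the open set $U$, and $u\le0$ on $\partial U$, then
$u\le0$. For bounded $U$ this follows from \citet[Theorem~9.1]{GT}; for
unbounded $U$ one first subtracts a small multiple of $\Phi$. Dirichlet problems
for $\cA^\alpha$ on a ball, with $L^p$ source and $W^{2,p}$ boundary data, are
uniquely solvable in $W^{2,p}$ \citep[Theorem~9.15]{GT}.

Let $H(x,z)=\max_{a\in A}\{b(x,a)\cdot z+L(x,a)\}$. The maximizer $a^*(x,z)$ is
unique and $(B_a/\mu_a)$-Lipschitz in $z$ \citep[Proposition~6.1]{KKKC}. Hence
$H$ is convex and $C^1$ in $z$, and
\begin{equation}\label{eq:eta}
D_zH(x,z)=b(x,a^*(x,z))\ \text{ is $(\nu/\eta)$-Lipschitz in $z$, where }\
\eta:=\frac{\mu_a\nu}{B_a^2}.
\end{equation}
We often omit the argument $x$ of $H$.

For each $\alpha$, the equation $\cT[v^\alpha,\alpha]=0$ has a unique bounded
solution in $W^{2,p}_{\rm loc}(\R^d)$, and $|v^\alpha|\le\|L\|_\infty/\lambda$.
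Exact policy iterates increase and are bounded in $W^{2,p}_{\rm loc}$
\citep[Theorem~3.5, Proposition~4.1, Lemma~6.2]{KKKC}. They therefore converge
in $C^1_{\rm loc}$ to a bounded strong solution $V$ of $\cA V=H(\nabla V)$.
Since $\cT[V,\alpha]\ge0$, comparison gives $v^\alpha\le V$ for every $\alpha$.
Equality holds for the \emph{optimal policy} $\alpha^*=a^*(\cdot,\nabla V)$. We
write $\cA^*=\cA^{\alpha^*}$.

\begin{definition}[Runs and their accuracy]
A \emph{run} on $D=D_R=\{|x|<R\}$ is a sequence of functions
$\tilde v_n\in W^{2,p}(D)$ and Borel policies $\tilde a_n$, $n\ge0$, such that
$\tilde a_{n+1}=a^*(\cdot,\nabla\tilde v_n)$ in $D$. Its residuals are
$r_n=\cT[\tilde v_n,\tilde a_n]$. We set
\[
\tau=\sup_n\|r_n\|_{L^\infty(D)},\qquad
M=\sup_n\max_{\partial D}|\tilde v_n-V|,\qquad
\delta=M+\tau/\lambda ,
\]
and call $\delta$ the \emph{accuracy} of the run. We assume it is finite.
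\end{definition}

For $n\ge1$, the evaluation equation of a run reads
\begin{equation}\label{eq:newton}
\cA\tilde v_n=H(\nabla\tilde v_{n-1})
+D_zH(\nabla\tilde v_{n-1})\cdot(\nabla\tilde v_n-\nabla\tilde v_{n-1})+r_n .
\end{equation}
The number $\delta$ is the natural benchmark. By comparison, a function with
nonlinear HJB residual at most $\tau$ and boundary error at most $M$ is within
$\delta$ of $V$.

\section{Stability below the critical error scale}\label{sec:upper}

This section proves the three upper bounds against which the examples will be
measured.

\subsection{Runs started at the optimal policy}

Let $\kappa>0$ solve $\frac12\Lambda\kappa^2+B\kappa=\lambda$, as in
\citet[Lemma~6.8]{KKKC}. Let $\Theta(x)$ be the average of $e^{\kappa x\cdot e}$
over unit vectors $e$, divided by the value of that average on $\partial D_R$.
Then $0<\Theta\le1$ in $D_R$, and $\cA^\alpha\Theta\ge0$ for every $\alpha$.
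Restricting the average to a spherical cap gives
\begin{equation}\label{eq:theta}
\Theta(0)\le C_{d,s}\,e^{-s\kappa R}\qquad(0<s<1).
\end{equation}

\begin{proposition}[Errors grow at most linearly]\label{prop:linear}
Put $E=\tau/\lambda+M\Theta\le\delta$. Every run satisfies $\tilde v_n\le V+E$
and $\tilde v_n\le\tilde v_{n+1}+2E$. If $\tilde a_0=\alpha^*$, then
$|\tilde v_n-V|\le(2n+1)E$.
\end{proposition}

\begin{proof}
We have $\cA^\alpha E\ge\tau$ in $D$ and $E\ge M$ on $\partial D$. Since
$\cT[V,\tilde a_n]\ge0$, we have $\cA^{\tilde a_n}(\tilde v_n-V)\le\tau$.
Greediness gives $\cT[\tilde v_n,\tilde a_{n+1}]\le r_n$, so
$\cA^{\tilde a_{n+1}}(\tilde v_n-\tilde v_{n+1})\le2\tau$. Comparison proves the
first two claims. If $\tilde a_0=\alpha^*$, it also gives $V-\tilde v_0\le E$,
and the last claim follows by summation.
\end{proof}

\begin{proposition}[A universal stability margin]\label{prop:margin}
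If $\tilde a_0=\alpha^*$ and $\delta\le\eta/12$, then
$\|\tilde v_n-V\|_{L^\infty(D)}\le2\delta$ for all $n$.
\end{proposition}

\begin{proof}
Put $e_n=\tilde v_n-V$. Then $\cA^*e_n=r_n+f_n$, where $f_0=0$ and, by
\eqref{eq:newton},
\[
f_n=\big[D_zH(\nabla\tilde v_{n-1})-D_zH(\nabla V)\big]\cdot\nabla e_n
-\big[H(\nabla V)-H(\nabla\tilde v_{n-1})
+D_zH(\nabla\tilde v_{n-1})\cdot\nabla e_{n-1}\big]
\]
for $n\ge1$. By \eqref{eq:eta},
$|f_n|\le(\nu/\eta)(|\nabla e_{n-1}||\nabla e_n|+\frac12|\nabla e_{n-1}|^2)$.

Let $\cG$ be the solution operator of $\cA^*$ on $D$ with zero boundary values.
It is positive, and $\cG1\le1/\lambda$. Define the finite numbers
\[
Z_n=\|\nu\,\cG(|\nabla e_n|^2)\|_\infty^{1/2},\qquad
F_n=\|\cG|f_n|\|_\infty,\qquad Z_{-1}=0 .
\]
Comparison and the Cauchy--Schwarz inequality for $\cG$ give
\[
\|e_n\|_\infty\le\delta+F_n,\qquad
F_n\le\eta^{-1}\big(Z_{n-1}Z_n+\tfrac12Z_{n-1}^2\big).
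\]
Since $\cA^*(e_n^2)=2e_n(r_n+f_n)-\lambda e_n^2-|\sigma^\top\nabla e_n|^2$,
comparison also gives
\[
e_n^2+\nu\,\cG(|\nabla e_n|^2)
\le M^2+2\|e_n\|_\infty(\tau/\lambda+F_n)\le2(\delta+F_n)^2 .
\]
Thus $Z_n\le\sqrt2(\delta+F_n)$. Suppose $Z_{n-1}\le2\sqrt2\,\delta$. Then
$F_n\le\frac{\sqrt2}{6}Z_n+\frac13\delta$, so
$Z_n\le\frac{4\sqrt2}{3}\delta+\frac13Z_n$. Hence $Z_n\le2\sqrt2\,\delta$ and
$F_n\le\delta$. Induction completes the proof.
\end{proof}

\subsection{Two-cycles}

For runs of period two we can find the exact threshold, with no assumption on
the initial policy. The factor $\sqrt3$ comes from the following inequality.

\begin{lemma}[Crossed tangents]\label{lem:tangent}
For $f\in C^1(\R)$, let $\ell_f$ be the affine function with
\[
\ell_f(1)=f(-1)+2f'(-1),\qquad \ell_f(-1)=f(1)-2f'(1).
\]
If $f'$ is $c$-Lipschitz, then $f(t)\le\ell_f(t)+\frac c2(3+t^2)$ for all
$t\in\R$.
\end{lemma}

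\begin{proof}
Let $\phi$ be convex and $C^1$. Its tangent at $1$ equals $\ell_\phi$ at $-1$
and is at least $\ell_\phi$ at $1$. It therefore dominates $\ell_\phi$ on
$[-1,\infty)$. Likewise, the tangent at $-1$ dominates $\ell_\phi$ on
$(-\infty,1]$. Hence $\phi\ge\ell_\phi$ on $\R$. Apply this to the convex
function $\phi=ct^2/2-f$, for which $\ell_\phi=-3c/2-\ell_f$.
\end{proof}

\begin{theorem}[Subcritical two-cycles are accurate]\label{thm:cycle}
Suppose that $\tilde v_{n+2}=\tilde v_n$ for all $n$ and that
$\delta<\beta_*\eta$, where $\beta_*=\pi/(2\sqrt3)$. With
$\varphi=\sqrt3\,\delta/\eta<\pi/2$,
\[
\|\tilde v_n-V\|_{L^\infty(D)}
\le(2+\sqrt3\tan\varphi)\,\delta+\eta\log\sec\varphi .
\]
\end{theorem}

\begin{proof}
Write $\tilde v_1=s+o$ and $\tilde v_2=s-o$. Proposition~\ref{prop:linear} gives
$|o|\le\delta$ and $\tilde v_n-V\le\delta$.

Fix $x$ and let $f(t)=H(x,\nabla s+t\nabla o)$. By \eqref{eq:eta}, $f'$ is
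Lipschitz with constant $c=(\nu/\eta)|\nabla o|^2$. By \eqref{eq:newton},
$\cA\tilde v_1=\ell_f(1)+r_1$ and $\cA\tilde v_2=\ell_f(-1)+r_2$. Taking affine
combinations, for almost every $x$ we have
\begin{equation}\label{eq:affine}
\cA s+t\,\cA o\ge\ell_f(t)-\tau\max\{1,|t|\}\qquad\text{for all }t\in\R .
\end{equation}

On $[-\delta,\delta]$ define
\[
F(u)=\eta\log\frac{\cos(\sqrt3\,u/\eta)}{\cos\varphi}.
\]
Then $F\ge0$, $uF'(u)\le0$, $|F'|\le\sqrt3\tan\varphi$ and
$F''=-(3+F'^2)/\eta$. Put $W=s+F(o)$, $t=F'(o)$ and $N=1+\sqrt3\tan\varphi$. By
\eqref{eq:affine} and Lemma~\ref{lem:tangent},
\begin{align*}
\cA W&=\cA s+t\,\cA o+\lambda\big(F(o)-oF'(o)\big)
-\tfrac12F''(o)|\sigma^\top\nabla o|^2\\
&\ge\ell_f(t)+\tfrac c2(3+t^2)-N\tau\ \ge\ f(t)-N\tau=H(\nabla W)-N\tau .
\end{align*}
Hence $\cA^*(V-W)\le N\tau$. On $\partial D$ we have $V-W\le V-s\le M$.
Comparison gives $V\le W+N\delta$. Finally, $W\le\tilde v_n+\delta+F(0)$.
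\end{proof}

The bound involves neither the dimension, the size of the drift or reward, nor
the domain. We show next that no such bound holds above $\beta_*$.

\section{Loss of the optimal policy above the critical scale}

\subsection{Transverse profiles}

We first describe the dynamics across the ridge. For $z\in\R^m$ with
$m\in\{1,2\}$, let
\[
T(z)=(\tanh z_i)_{i\le m},\qquad \cJ=\tfrac12\Delta+T\cdot\nabla .
\]
Direct differentiation gives
\begin{equation}\label{eq:J}
\cJ\tanh z_i=0,\qquad \cJ\sech z_i=-\tfrac12\sech z_i .
\end{equation}

\begin{definition}[Profiles and compatible sequences]
A \emph{profile} consists of three smooth functions on $\R^m$: a diagonal matrix
$g$ with $0\le g\le I$, a bounded function $q\ge0$, and a function $\psi$ with
bounded gradient. We require, for some positive $c_0,c_\psi,C_\psi$,
\begin{equation}\label{eq:trap}
\psi(0)=0,\qquad \psi(z)\le\min\{0,\,C_\psi-c_\psi|z|\},\qquad
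\cJ\psi+\tfrac12|g\nabla\psi|^2+q\ge c_0 .
\end{equation}
A bounded sequence $(\xi_n)_{n\ge0}$ in $\R^m$ is \emph{compatible} with the
profile if the functions $o_n=\xi_n\cdot T$ satisfy
\begin{equation}\label{eq:compat}
q=\tfrac12|g\nabla o_{n-1}|^2-(g\nabla o_{n-1})\cdot(g\nabla o_n)
\qquad(n\ge1).
\end{equation}
\end{definition}

Condition \eqref{eq:trap} will make it profitable to stay near $z=0$. Condition
\eqref{eq:compat} will hide this profit from the iteration.

\begin{lemma}[Two profiles]\label{lem:profiles}\leavevmode
\begin{enumerate}
\item[(a)] For $m=1$ and every $\beta>\beta_*$, there is a profile with which
$\xi_n=(-1)^n\beta$ is compatible.
\item[(b)] For $m=2$, there is a profile with which every sequence of the
following form is compatible: $\xi_n=(\pm64,0)$ for even $n$ and
$\xi_n=(0,\pm64)$ for odd $n$, with arbitrary signs.
\end{enumerate}
\end{lemma}

\begin{proof}
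(a) Write $u=\tanh z$ and $S=\sech^2z$. Take $g=1$ and $q=\frac32\beta^2S^2$.
Since $o_n'=(-1)^n\beta S$, \eqref{eq:compat} holds.

Let $\psi_0=\log\cos(\pi u/2)$. On functions of $u$, the operator $\cJ$ acts as
$\frac12S^2\partial_u^2$, so
\[
\cJ\psi_0+\tfrac12\psi_0'^2=e^{-\psi_0}\cJ e^{\psi_0}=-\tfrac{\pi^2}8S^2 .
\]
The derivative $\psi_0'=-\frac\pi2(1-u^2)\tan(\pi u/2)$ is bounded and tends to
$\mp2$ as $z\to\pm\infty$. Put $\psi=\psi_0-\zeta\log\cosh z$ with $\zeta>0$.
The first two conditions in \eqref{eq:trap} hold, and
\[
\cJ\psi+\tfrac12\psi'^2+q
=\tfrac32(\beta^2-\beta_*^2)S^2
-\zeta\big(\tfrac12S+u^2+u\psi_0'\big)+\tfrac12\zeta^2u^2 .
\]
The function $\frac12S+u^2+u\psi_0'$ is bounded and tends to $-1$ at infinity.
So the right side is at least $\zeta/2$ outside a compact interval that does not
depend on $\zeta$. On that interval the first term has a positive minimum. A
small $\zeta$ therefore gives \eqref{eq:trap}.

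(b) Write $u_i=\tanh z_i$ and $P=(\cosh^2z_1+\cosh^2z_2)^{-1}\le\frac12$. Take
\[
g=\operatorname{diag}(g_1,g_2),\quad g_i=P\cosh^2z_i,\qquad
q=2048P^2,\qquad \psi=64\log(2P).
\]
The vector $g\nabla\tanh z_i$ is $P$ times the $i$th unit vector. Thus
consecutive vectors $g\nabla o_n$ are orthogonal and have length $64P$, which is
\eqref{eq:compat}.

The first two conditions in \eqref{eq:trap} are immediate. We have $g_1+g_2=1$,
$\partial_i\psi=-128g_iu_i$, and
\[
\cJ\psi=-64\sum_i\big[g_i(1+u_i^2)-2g_i^2u_i^2\big]-128\sum_ig_iu_i^2\ge-256 .
\]
For an index with $g_i\ge\frac12$ we have $u_i^2=1-P/g_i\ge1-2P$. Hence
$\frac12|g\nabla\psi|^2\ge\frac12\,128^2g_i^4u_i^2\ge512(1-2P)$, and
\[
\cJ\psi+\tfrac12|g\nabla\psi|^2+q\ge256-1024P+2048P^2
=128+2048\big(P-\tfrac14\big)^2 .\qedhere
\]
\end{proof}

\subsection{The control problem and an exact orbit}

Fix a profile and a compatible sequence. Set
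\[
\Xi=\sup_n\|\xi_n\|_{\ell^1},\qquad
\bar a=\max\{2,\,2\Xi,\,\|\nabla\psi\|_\infty\},
\]
choose any $K\ge\max\{12\bar a,\,4\|q\|_\infty/c_0\}$, and put $h=1/(18K)$.
Below, $\eps\le\frac12$ is sufficiently small. This smallness and the constants
$c,C>0$ depend only on the profile, $\Xi$ and $K$. In particular they do not
depend on $n$, $R$ or the initial policy, and $c,C$ do not depend on $\eps$.

Let $d=m+1$ and write $x=(x_1,y)$ with $y\in\R^m$. Define
\[
Q=[-1,1]\times[-h,h]^m,\qquad Q^+=[-1-\eps,1+\eps]\times[-2h,2h]^m .
\]
Choose a smooth cutoff $0\le\chi\le1$ that equals one on $Q$ and is supported in
$Q^+$. Let $k\in(0,1/K)$ solve $\frac\eps2k^2+Kk=1$. The control problem is
\begin{equation}\label{eq:problem}
\begin{gathered}
\lambda=1,\qquad\sigma=\sqrt\eps\,I,\qquad A=\{|a|\le\bar a\},\\
b(x,a)=\big(K,\ T(y/\eps)+\chi(x)g(y/\eps)a\big),\qquad
L(x,a)=\chi(x)^2e^{2kx_1}q(y/\eps)-\tfrac12|a|^2 .
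\end{gathered}
\end{equation}
Since $e^{kx_1}\le2$ on $Q^+$, Assumption~\ref{ass} holds with
\[
B_a=\mu_a=1,\qquad \eta=\nu=\Lambda=\eps,\qquad B=K+2+\bar a,\qquad
|L|\le C_1:=4\|q\|_\infty+\tfrac12\bar a^2 .
\]
The greedy action for a function $v$ is the projection of $\chi g\nabla_yv$ onto
$A$. It vanishes outside $Q^+$ whatever $v$ is, so for $n\ge1$ we take
$\tilde a_n=0$ outside $D$.

Define
\[
w_n(x)=\eps e^{kx_1}o_n(y/\eps),\qquad \alpha_{n+1}=\chi g\nabla_yw_n .
\]
We have $|\alpha_{n+1}|\le2\Xi\le\bar a$, so $\alpha_{n+1}$ is the greedy policy
of $w_n$. Let $\cA^0$ denote the operator of the zero policy. By \eqref{eq:J}
and the choice of $k$, $\cA^0w_n=0$. By \eqref{eq:compat},
$\chi^2e^{2kx_1}q=\frac12|\alpha_n|^2-\alpha_n\cdot\alpha_{n+1}$. Therefore, for
every policy $\alpha$ and every $n\ge1$,
\begin{equation}\label{eq:orbit}
\cT[w_n,\alpha]
=(\alpha-\alpha_n)\cdot\big(\tfrac12(\alpha+\alpha_n)-\alpha_{n+1}\big),
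\qquad |\cT[w_n,\alpha]|\le2\bar a\,|\alpha-\alpha_n| .
\end{equation}
In particular, $(w_n,\alpha_n)_{n\ge1}$ is an orbit of policy iteration with
zero residual. It has size $O(\eps)$ on $Q$, where the optimal value is much
larger.

\begin{lemma}[Values on the ridge and far from it]\label{lem:values}\leavevmode
\begin{enumerate}
\item[(a)] $V(t,0)\ge c(1-t^2)$ for $|t|\le1$.
\item[(b)] If $\alpha$ vanishes outside $Q^+$, then
$|v^\alpha(x)|\le2C_1e^{-h/\eps}$ for $|x|\ge4$. This applies in particular to
$V=v^{\alpha^*}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $c=\min\{c_0/(4+4K),\,c_\psi h/2\}$ and
\[
U(x)=\eps\psi(y/\eps)+c(1-x_1^2),\qquad \alpha(x)=(g\nabla\psi)(y/\eps)\in A .
\]
On $Q$ we have $U\le c$ and $e^{2kx_1}q\ge q-2\|q\|_\infty/K\ge q-c_0/2$. By
\eqref{eq:trap},
\[
\cT[U,\alpha]
=U+\eps c+2Kcx_1-\big(\cJ\psi+\tfrac12|g\nabla\psi|^2+e^{2kx_1}q\big)
\le c(2+2K)-\tfrac12c_0\le0
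\]
in $Q$. On the faces $x_1=\pm1$ we have $U\le0$. On the other faces,
$U\le C_\psi\eps-c_\psi h+c\le0$ for small $\eps$. The zero policy has
nonnegative reward, so $V\ge0$. Since $\cT[V,\alpha]\ge0$, comparison gives
$V\ge U$ in $Q$.

(b) We have $|v^\alpha|\le C_1$ everywhere and $\cA^0v^\alpha=0$ outside $Q^+$.
For $i\le m$ and $\gamma\in\{0,6h,-6h\}$, let
\[
Y(x)=C_1\sech(y_i/\eps)\exp\frac{2h+|\gamma|(1+\eps)+\gamma x_1}{\eps}.
\]
Then $Y\ge C_1$ on $Q^+$. By \eqref{eq:J} and $|\gamma|\le1/(3K)$,
\[
\cA^0Y=\Big(1+\frac{1-\gamma^2-2K\gamma}{2\eps}\Big)Y\ge0 .
\]
Comparison outside $Q^+$ gives $|v^\alpha|\le Y$. If $|x|\ge4$, then $|x_1|\ge2$
or $|y_i|\ge2$ for some $i$. In the first case, take
$\gamma=-6h\operatorname{sgn}x_1$ to get $Y\le C_1e^{-h/\eps}$. In the second,
take $\gamma=0$ to get $Y\le2C_1e^{(2h-2)/\eps}\le2C_1e^{-h/\eps}$.
\end{proof}

\subsection{Global attraction}

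\begin{proposition}[The orbit attracts every initial policy]\label{prop:attract}
Let $R\ge4$ and let $\tilde a_0$ be any Borel policy. Consider the run for
\eqref{eq:problem} on $D=D_R$ defined by
\[
\cT[\tilde v_n,\tilde a_n]=0\ \text{ in }D,\qquad
\tilde v_n=w_n\ \text{ on }\partial D .
\]
Then $\delta=M\le\Xi\eps e^{kR}+2C_1e^{-h/\eps}$, and for all $n\ge1$:
\begin{enumerate}
\item[(a)] $|\tilde v_n-v^{\tilde a_n}|\le\Xi\eps e^{kx_1}+2C_1e^{-h/\eps}$ in
$D$;
\item[(b)] $\|\tilde v_n-w_n\|_{L^\infty(D)}\le C_{\eps,R}\,2^{-n}$;
\item[(c)] at the point $\bar x_n=(1-\min\{1,n\eps/K\},\,0)$,
\[
V(\bar x_n)\ge c\min\{1,n\eps\},\qquad
|\tilde v_n(\bar x_n)|+|v^{\tilde a_n}(\bar x_n)|\le C\eps .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1 (accuracy of each evaluation).} The bound on $M$ follows from
$|w_n|\le\Xi\eps e^{kx_1}$ and Lemma~\ref{lem:values}(b). The same two facts
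give (a) on $\partial D$. The first component of the drift is always $K$, so
$\cA^\alpha e^{kx_1}=0$ for every $\alpha$. Since
$\cA^{\tilde a_n}(\tilde v_n-v^{\tilde a_n})=0$, comparison proves (a).

\emph{Step 2 (the error equation).} Put $e_n=\tilde v_n-w_n$, which vanishes on
$\partial D$. For $n\ge1$,
\begin{equation}\label{eq:err}
e_n-\tfrac\eps2\Delta e_n-K\partial_1e_n=f_n,\qquad
f_n:=(T+\chi g\tilde a_n)\cdot\nabla_ye_n-\cT[w_n,\tilde a_n].
\end{equation}
We use \eqref{eq:orbit}, the bound $|T|\le2\le\bar a$, and the fact that
projection onto $A$ is $1$-Lipschitz. They give
\begin{equation}\label{eq:f}
|f_n|\le2\bar a\big(|\nabla e_n|+|\tilde a_n-\alpha_n|\big),\qquad
|\tilde a_{n+1}-\alpha_{n+1}|\le|\nabla e_n| .
\end{equation}

\emph{Step 3 (weighted contraction).} Let
\[
\omega(x)=e^{K(x_1-1)/\eps}\prod_{i\le m}\sech(y_i/\eps),\qquad
\|u\|_\omega^2=\int_D|u|^2\omega .
\]
Then $\partial_1\omega=K\omega/\eps$, and $\Delta\omega\le(K^2+2)\omega/\eps^2$
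because $\sech''\le\sech$. Multiply \eqref{eq:err} by $e_n\omega$ and integrate
by parts. Since $(K^2-2)/4\ge K^2/8$,
\begin{align*}
\|f_n\|_\omega\|e_n\|_\omega
&\ge\frac\eps2\|\nabla e_n\|_\omega^2
+\int_De_n^2\Big(\omega-\frac\eps4\Delta\omega+\frac K2\partial_1\omega\Big)\\
&\ge\frac\eps2\|\nabla e_n\|_\omega^2+\frac{K^2}{8\eps}\|e_n\|_\omega^2
\ \ge\ \frac K2\|\nabla e_n\|_\omega\|e_n\|_\omega .
\end{align*}
Thus $\|\nabla e_n\|_\omega\le(2/K)\|f_n\|_\omega$ and
$\|e_n\|_\omega\le(8\eps/K^2)\|f_n\|_\omega$.

Let $S_n=\|\tilde a_n-\alpha_n\|_\omega$. By \eqref{eq:f} and $K\ge12\bar a$, we
have $\|\nabla e_n\|_\omega\le\frac13(\|\nabla e_n\|_\omega+S_n)$. Consequently
\[
S_{n+1}\le\|\nabla e_n\|_\omega\le\tfrac12S_n,\qquad
\|f_n\|_\omega\le3\bar aS_n .
\]
Whatever $\tilde a_0$ is, both $\tilde a_1$ and $\alpha_1$ vanish outside $Q^+$.
Hence
\[
S_1^2\le4\bar a^2\int_{Q^+}\omega
\le4\bar a^2\,\frac{\eps e^K}{K}\,(\pi\eps)^m=C\eps^d ,
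\]
and we conclude that
\begin{equation}\label{eq:L2}
\eps^{-1}\|e_n\|_\omega+\|f_n\|_\omega\le C\eps^{d/2}2^{-n}\qquad(n\ge1).
\end{equation}

\emph{Step 4 (pointwise bounds).} Since $d\le3$, $W^{2,2}$ embeds in $L^\infty$
on balls. The weight is bounded below on $D$, so \eqref{eq:L2} and the global
$W^{2,2}$ estimate \citep[Theorem~9.13]{GT} give (b).

Now let $\bar x=(t,0)$ with $0\le t\le1$. The function
$\hat e(z)=\eps^{-1}e_n(\bar x+\eps z)$ satisfies
\[
\eps\hat e-\tfrac12\Delta\hat e-K\partial_1\hat e=f_n(\bar x+\eps z)
\qquad\text{for }|z|<1 .
\]
The interior $W^{2,2}$ estimate \citep[Theorem~9.11]{GT} applies to this
equation with a constant independent of $\eps$. Also
$\omega(\bar x+\eps z)\ge c\,\omega(\bar x)$ for $|z|<1$. Therefore
\[
|\hat e(0)|\le C\eps^{-d/2}\omega(\bar x)^{-1/2}
\big(\eps^{-1}\|e_n\|_\omega+\|f_n\|_\omega\big).
\]
By \eqref{eq:L2}, this means
\[
|e_n(t,0)|\le C\eps\,2^{-n}e^{K(1-t)/(2\eps)} .
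\]
At $\bar x_n$ the last factor is at most $e^{n/2}\le2^n$. Hence
$|\tilde v_n(\bar x_n)|\le C\eps$, and (a) gives the same bound for
$v^{\tilde a_n}(\bar x_n)$. The lower bound on $V(\bar x_n)$ follows from
Lemma~\ref{lem:values}(a), because $1-t^2\ge1-t$.
\end{proof}

\subsection{The main theorems}

\begin{theorem}[Accurate evaluations can destroy the optimal policy]
\label{thm:main}
Let $\beta>\beta_*$. There are $c,C,\eps_0>0$ with the following property. For
every $\eps\in(0,\eps_0]$ there are a smooth function $w$ and a problem with
$d=2$, a scalar control, smooth coefficients, and
\begin{equation}\label{eq:class}
\lambda=B_a=\mu_a=1,\qquad\sigma=\sqrt\eps\,I,\qquad|b|+|L|\le C,
\end{equation}
so that $\eta=\eps$. From every Borel initial policy, including $\alpha^*$, the
zero-residual run on $D=D_4$ with boundary values $(-1)^nw$ satisfies:
\begin{enumerate}
\item[(i)] $\delta\le\beta\eta$, and
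$\|\tilde v_n-v^{\tilde a_n}\|_{L^\infty(D)}\le\beta\eta$ for all $n\ge1$;
\item[(ii)] $\tilde v_n-(-1)^nw\to0$ uniformly and geometrically, and the
two-cycle $(-1)^nw$ is itself a zero-residual run;
\item[(iii)] for every $n\ge1$ there is a point $\bar x_n$ with
$|\bar x_n|\le1$, equal to the origin once $n\ge C/\eps$, at which
\[
V(\bar x_n)\ge c\min\{1,n\eps\},\qquad
|\tilde v_n(\bar x_n)|+|v^{\tilde a_n}(\bar x_n)|\le C\eps .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $\beta'\in(\beta_*,\beta)$ and apply Lemma~\ref{lem:profiles}(a) with
$\beta'$. Take $K$ so large that $\beta'e^{4/K}<\beta$. Then $w_n=(-1)^nw$ with
$w=\beta'\eps e^{kx_1}\tanh(y/\eps)$. For small $\eps$,
\[
\beta'\eps e^{4k}+2C_1e^{-h/\eps}<\beta\eps .
\]
All claims now follow from \eqref{eq:orbit} and Proposition~\ref{prop:attract}.
\end{proof}

Part (iii) concerns the true values of the policies as well as the surrogates.
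After $C/\eps$ steps, every policy earns at most an $O(\eps)$ fraction of the
optimal value at the origin. The limiting cycle has accuracy at most $\beta\eta$
and error at least $c$, while $\eta\to0$. So the constant $\beta_*$ in
Theorem~\ref{thm:cycle} cannot be increased.

The alternating boundary values are perfectly correlated. With one more
dimension, no correlation is needed.

\begin{theorem}[Independent symmetric boundary values]\label{thm:random}
For every small $\eps$ there are smooth functions $w^{(0)},w^{(1)}$ and a smooth
problem with $d=3$ satisfying \eqref{eq:class}, with the following property. For
every sequence of signs $\zeta_n\in\{-1,1\}$ and every initial policy, the
zero-residual run on $D_4$ with boundary values $\zeta_nw^{(n\bmod2)}$ satisfies
(i), with $\beta=65$, and (iii) of Theorem~\ref{thm:main}. Moreover
$|V|\le Ce^{-c/\eps}$ on $\partial D_4$. The constants are absolute.
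\end{theorem}

\begin{proof}
Use Lemma~\ref{lem:profiles}(b), take $K$ with $64e^{4/K}<65$, and put
$w^{(j)}=64\eps e^{kx_1}\tanh(y_{j+1}/\eps)$. Neither the problem nor the
constants depend on the signs. Apply Proposition~\ref{prop:attract} and
Lemma~\ref{lem:values}(b).
\end{proof}

If the signs are independent fair coin tosses, the boundary errors are
independent and have exponentially small mean. The optimal policy is then lost
for every outcome.

We can now match the upper bounds of Section~\ref{sec:upper}.

\begin{corollary}[Worst-case amplification]\label{cor:amp}
Take $C$ and $\eps_0$ from Theorem~\ref{thm:main} with $\beta=1$. Let
$\Gamma(n,\eps)$ be the supremum of $\|\tilde v_n-V\|_{L^\infty(D_4)}/\delta$
over all planar problems satisfying \eqref{eq:class} and all runs on $D_4$ with
$\tilde a_0=\alpha^*$ and $\delta>0$. Then
\[
\Gamma(n,\eps)\asymp\min\{n,1/\eps\}\qquad(n\ge1,\ 0<\eps\le\eps_0).
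\]
\end{corollary}

\begin{proof}
Proposition~\ref{prop:linear} gives $\Gamma\le2n+1$. If $\delta\le\eps/12$, the
ratio is at most $2$ by Proposition~\ref{prop:margin}. Otherwise we use
$|\tilde v_n|\le C+\delta$, which follows from comparison, to bound the ratio by
$1+24C/\eps$.

Conversely, Theorem~\ref{thm:main} gives $\Gamma\ge c\min\{n,1/\eps\}-C$. The
zero-residual run with boundary values $V+1$ gives $\Gamma\ge1$. Together these
yield $(1+C)\Gamma\ge c\min\{n,1/\eps\}$.
\end{proof}

\begin{corollary}[The buffer must be logarithmic in $n$]\label{cor:buffer}
Consider zero-residual runs on $D_R$ with $\tilde a_0=\alpha^*$.
\begin{enumerate}
\item[(a)] Let $s>1$ and $n\ge1$. For every problem, if $\kappa R\ge s\log n$,
then $|\tilde v_n(0)-V(0)|\le C_{d,s}M\,n^{-(s-1)/2}$.
\item[(b)] Let $0<s<1$. There are $c,C>0$ such that, for every large $n$, some
planar problem satisfying \eqref{eq:class} has a run with $\kappa R\ge s\log n$
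and $M\le2$ for which $V(0)-\tilde v_j(0)\ge c$ for all $j\ge n$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Combine Proposition~\ref{prop:linear} with \eqref{eq:theta}, used with
$(1+s)/(2s)$ in place of $s$.

(b) Use Lemma~\ref{lem:profiles}(a) with $\beta=1$. Since $\bar a$ does not
depend on $K$, we can choose $K$ with $K/B=K/(K+2+\bar a)>s$. Set $\eps=K/n$ and
$R=K\log(1/\eps)$. Then $\eps e^{kR}\le1$, so Proposition~\ref{prop:attract}
gives $M\le2$ for large $n$. For $j\ge n$ we have $\bar x_j=0$, so part (c) of
that proposition gives the loss. Finally, $\kappa\to1/B$ as $n\to\infty$, and
hence $\kappa R/\log n\to K/B>s$.
\end{proof}

\begin{remark}[Neural surrogates]
Suppose $\tilde a_0$ is locally Lipschitz, as are $0$ and $\alpha^*$ in
\eqref{eq:problem}. For fixed $\eps$ and $R$, the $W^{2,p}$ and Schauder
estimates make $\{\tilde v_n\}$ precompact in $C^2(\overline D)$. Networks with
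$\tanh$ activation are dense in this space \citep{Hor}. So finitely many networks
approximate all the iterates in $C^2$ to any tolerance $\zeta$. Since the greedy
map is Lipschitz, these networks and their own greedy policies form a run with
residual $O(\zeta)$, uniformly in $n$. The lower bounds therefore persist for
networks with bounded parameters and arbitrarily small residual.
\end{remark}

\section{Discussion and Conclusion}

The examples do not contradict the theorem of \citet{KKKC}. They show what is
lost when its contraction condition and its limit on the number of steps are
removed. The boundary attenuation of one evaluation is uniform in the noise, but
that of the iteration is not. In Corollary~\ref{cor:buffer}(b), a buffer of width
almost $\kappa^{-1}\log(1/\nu)$ reduces each evaluation error at the center to
$O(\nu)$, while the error of the iteration there remains of order one. Any bound
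that is linear in the evaluation error and valid for all $n$ must have a
constant of order at least $1/\nu$. Even uniform accuracy $\beta\eta$ on the
whole domain, which is more than anchoring at finitely many points would give,
does not suffice when $\beta>\beta_*$.

Two features of the construction limit its scope. First, the boundary values are
prescribed. They are permitted by the boundary-free loss, but we do not claim
that a particular optimizer selects them. For the pendulum of \citet{KKKC} one
finds $\eta\approx2\times10^{-6}$, far below the reported value errors. This is
consistent with the oscillation seen there, although it does not identify its
cause. Second, the coefficients in \eqref{eq:problem} vary on the scale $\eps$,
as their assumptions allow. After dividing $x$ and $v$ by $\eps$, the example has
unit noise, discount $\eps$ and, for a suitable cutoff, uniformly smooth
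coefficients. Evaluation errors of size $\beta$ then cause a loss proportional
to the horizon $1/\eps$.

The threshold $\pi/(2\sqrt3)$ is exact for two-cycles. For arbitrary error
sequences started at the optimal policy, we have shown only that the critical
value of $\delta/\eta$ lies between $1/12$ and $\pi/(2\sqrt3)$. Its exact value
remains open.

\end{document}
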